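# Polynomial-time Variational M-estimation with a Nearly Optimal Discount on the Outlier Penalty

Claude

*Autonomous unpublished manuscript*

## Abstract

Many robust estimators minimize a weighted sum of convex losses plus a penalty for downweighting observations, and computing them is NP-hard. We show that the entire cost of tractability can be charged to the penalty. For $p$ parameters and arbitrary nonnegative convex base losses, a deterministic algorithm finds an estimate whose objective, with the penalty divided by $4p$, is at most $\delta$ above the global minimum of the original objective over a given ball. It uses function values and subgradients, and its iteration count has the same order as that of the ellipsoid method for convex problems. The same algorithm matches the best fit that trims $k$ observations by trimming $4pk$. Unless P = NP, the factor $4p$ cannot be replaced by $p^{1-\varepsilon}$ in either result, already for linear regression. For linear regression with the loss $|r|^q$, $0<q<1$, we obtain the approximation ratio $(4p)^{1-q}$ and prove that $p^{1-q-\varepsilon}$ is NP-hard.

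## 1 Introduction

An estimator that is to survive arbitrary leverage points must be able to disregard part of its data. A common way to arrange this is to give each observation an adjustable weight and to charge a penalty for lowering it [2]. Yu, Aslan and Schuurmans [1] developed this idea into *Variational M-estimation*, which covers bounded losses and, with a constraint on the weights, trimmed estimators [4]. Exact minimization is NP-hard [1, 3]. They therefore proposed a semidefinite relaxation, with robustness and consistency guarantees under restrictions. Its distance from the global optimum can be checked after it is run, but they left open what can be promised in advance.

The main contribution of this paper is to determine what a polynomial-time algorithm can promise, up to a factor $p^{\varepsilon}$ in the penalty. It rests on two developments.

The first is an algorithm that loses no multiplicative factor on the weighted fit or on the regularizer, provided it pays only a $1/(4p)$ share of the penalty (Theorem 1). It competes with every parameter in a given ball, whose radius enters the run-time logarithmically. The base losses may be any nonnegative convex functions with computable subgradients, so classification and multi-response models are included. No distributional assumption is made. A second form of the guarantee applies to trimmed losses (Theorem 2).

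The second is a hardness theorem that controls both the number and the size of regression residuals (Theorem 3). It shows that the factor $4p$ has the best possible exponent unless P = NP. This holds for the usual bounded losses, and also for unbounded ones such as $|r|^q$ with $q<1$.

The closest algorithmic result we know is the $(p+1)$-approximation, based on Helly's theorem, for the number of violated linear constraints [5]. It counts violations and does not control a sum of losses. Row reduction methods for nonconvex losses [6, 7] produce a smaller problem that is still nonconvex.

On the hardness side, [6] proves a constant-factor bound for Tukey regression. The closest work is that of Hair and Sahai [8], who show that the minimum distance of a linear code of length $n$ is NP-hard to approximate within $n^{1-\varepsilon}$ over every field. Over the reals, this already accounts in essence for our lower bounds on trimmed and bounded losses. Their theorem counts nonzero coordinates without bounding their size from below, so it does not apply to $|r|^q$. Theorem 3 supplies that bound. Our reduction shares with theirs the signed tables of [15], the expander of [16], and the device of decoding from an extremal table. For a related analytic measure of sparsity, Bhattiprolu [9] obtains almost-polynomial hardness under randomized quasipolynomial reductions.

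A different literature obtains efficient robust estimators by assuming that the uncontaminated data are well distributed [10, 11]. Our lower bounds concern worst-case data and do not conflict with those results.

## 2 Preliminaries

Each of $n$ observations is represented by a convex *base loss* $\ell_i:\mathbb R^p\to[0,\infty)$. We also allow a convex regularizer $\Omega:\mathbb R^p\to[0,\infty)$. In linear regression, $\ell_i(\theta)=\ell(r_i)$, where $r_i=y_i-X_{i:}\theta$ is the $i$th residual.

Let $\psi_i:[0,\infty)\to[0,\infty]$ be a penalty with $\inf\psi_i=0$, and put

$$g_i(t)=\inf_{\eta\ge0}\ \eta t+\psi_i(\eta),\qquad t\ge0.\tag{1}$$

The function $g_i$ is continuous, concave and nondecreasing, with $g_i(0)=0$. In particular, $g_i(t)/t$ is nonincreasing. Weights can be confined to $[0,1]$ by making $\psi_i$ infinite elsewhere.

**Access:** One *pass* evaluates every $\ell_i$ and $\Omega$, with a subgradient, at one point, and evaluates every $g_i$ at two points. Finite precision is treated in Appendix A.3.

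**Accuracy:** As in convex optimization [12], we are given a radius $R$, an accuracy $\delta>0$, and a scale on which the objective changes little.

**Definition 1 (Resolution).** *A number $r_0\in(0,R]$ is a* resolution *for an objective $f$ if $f(\theta')\le f(\theta)+\delta$ whenever $\|\theta\|\le R$ and $\|\theta'-\theta\|\le r_0$.*

If $f$ is $L$-Lipschitz on the ball of radius $2R$, then $r_0=\min(R,\delta/L)$ will do. Hölder continuity works similarly. Only $\log(R/r_0)$ enters the run-time, so exponentially large outliers cost polynomial time.

## 3 Discounted Variational M-estimation

For a *discount* $\kappa\ge1$, define

$$F_\kappa(\theta)=\Omega(\theta)+\inf_{\boldsymbol\eta\ge0}\sum_{i=1}^n\Big\{\eta_i\ell_i(\theta)+\frac{\psi_i(\eta_i)}{\kappa}\Big\}
=\Omega(\theta)+\sum_{i=1}^n\frac{g_i(\kappa\ell_i(\theta))}{\kappa}.\tag{2}$$

This is nonincreasing in $\kappa$, and $F=F_1$ is the usual variational objective. The regularizer $\frac\lambda2\|\boldsymbol\eta\|_1\|\theta\|^2$ used in [1] is covered by adding $\frac\lambda2\|\theta\|^2$ to each base loss.

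**Theorem 1.** *Given $R$, $\delta$ and a resolution $r_0$ for $F$, a deterministic algorithm returns $\hat\theta$ with*

$$F_{4p}(\hat\theta)\le\min_{\|\theta\|\le R}F(\theta)+\delta .$$

*It makes $O(p^2\log(2R/r_0))$ passes, each followed by $\mathrm{poly}(n,p)$ arithmetic operations.* (Proof given in Appendix A.2.)

For trimmed estimation, let $T_k(\theta)$ be $\Omega(\theta)$ plus the sum of the $n-k$ smallest values $\ell_i(\theta)$.

**Theorem 2.** *Let $k\ge1$ and $4pk<n$. Given $R$, $\delta$ and a resolution $r_0$ for $T_k$, a deterministic algorithm with the same cost returns $\hat\theta$ with*

$$T_{4pk}(\hat\theta)\le\min_{\|\theta\|\le R}T_k(\theta)+\delta .$$

(Proof given in Appendix A.2.)

## 4 An Efficient Algorithm

The algorithm maintains an ellipsoid $E=\{c+Bu:\|u\|\le1\}$. It shrinks $E$ while retaining every point $\theta$ with $F(\theta)<F_{4p}(c)$. Such points may surround the center, so a separating hyperplane need not exist. We use a quadratic inequality instead.

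**Relaxation:** Linearize each base loss at $c$. If the linearization stays below $4p\,\ell_i(c)$ throughout $E$, we bound $g_i$ below by a chord, and the discount pays for the error. Otherwise the observation has high leverage over $E$. We then bound its loss below by a quadratic, whose curvature pays for the error.

**Lemma 1.** *From one pass at $c$, one can compute $A\succeq0$ and $b$, with $\operatorname{tr}A=1$ and $\|b\|\le4$, such that every $\theta=c+Bu\in E$ with $F(\theta)<F_{4p}(c)$ satisfies*

$$u^TAu+b^Tu\le\frac{2}{3p}.\tag{3}$$

**Contraction:** The left side of (3) averages $1/p$ over the unit sphere. Adding a small multiple of (3) to $\|u\|^2\le1$ therefore reduces the volume. Combining quadratic constraints in this way is classical in set-membership estimation [13].

**Lemma 2.** *For such $A$ and $b$, the points of the unit ball satisfying (3) lie in an explicit ellipsoid whose volume is at most $e^{-1/(324p)}$ times that of the ball.*

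(Both lemmas are proved in Appendix A.1.)

**Selection:** Start from the ball of radius $2R$, repeat these two steps, and return the visited center with the least value of $F_{4p}$.

## 5 Properties

**Approximation ratio:** The discount can be converted into an ordinary ratio.

**Corollary 1.** *Let $0\le q\le1$, and suppose $g_i(st)\ge s^qg_i(t)$ for all $i$, $s\ge1$ and $t\ge0$. This always holds for $q=0$. Then the output of Theorem 1 satisfies*

$$F(\hat\theta)\le(4p)^{1-q}\Big(\min_{\|\theta\|\le R}F(\theta)+\delta\Big).$$

Indeed, (2) gives $F_{4p}\ge(4p)^{q-1}F$. Table 1 lists examples.

| Loss | $\ell(r)$ | $g(t)$ | Ratio achieved | NP-hard ratio |
|---|---|---|---|---|
| Clipped square | $r^2$ | $\min(t,1)$ | $4p$ | $p^{1-\varepsilon}$ |
| Geman–McClure | $r^2$ | $t/(1+t)$ | $4p$ | $p^{1-\varepsilon}$ |
| Tukey biweight | $r^2$ | $1-(1-t)_+^3$ | $4p$ | $p^{1-\varepsilon}$ |
| Cauchy | $r^2$ | $\log(1+t)$ | $4p$ | $p^{1-\varepsilon}$ |
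| $\lvert r\rvert^q$ | $\lvert r\rvert$ | $t^q$ | $(4p)^{1-q}$ | $p^{1-q-\varepsilon}$ |
| $(1+r^2)^{q/2}-1$ | $\sqrt{1+r^2}-1$ | $(1+t)^q-1$ | $(4p)^{1-q}$ | $p^{1-q-\varepsilon}$ |

Table 1: Ratios for linear regression, from Corollaries 1 and 3. Here $0<q<1$.

**Robustness and consistency:** Theorem 2 provides both, with no bound on leverage and no global Lipschitz condition.

**Corollary 2.** *Suppose $(4p+1)k<n$ and that up to $k$ base losses are replaced by arbitrary nonnegative convex functions. Apply Theorem 2 to the altered sample with $\delta\le1$, and let $T^\circ$ denote trimmed objectives of the original sample. Then*

$$T^\circ_{(4p+1)k}(\hat\theta)\le\min_{\|\theta\|\le R}T^\circ_0(\theta)+\delta.\tag{4}$$

*(i) If $\Omega(\theta)=\frac\lambda2\|\theta\|^2$ with $\lambda>0$, then $\|\hat\theta\|^2\le2(T_0^\circ(0)+1)/\lambda$, whatever the replacements and the radius $R$.*

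*(ii) Let $p$ be fixed, $\Omega=0$ and $k=o(n)$. Suppose the original losses are i.i.d., and that their mean is finite everywhere and has a unique minimizer $\theta^*$, with $\|\theta^*\|\le R$. Then $\hat\theta\to\theta^*$ almost surely.* (Proof given in Appendix A.4.)

**Optimality:** All our lower bounds come from one gap problem.

**Theorem 3.** *Fix $\varepsilon\in(0,1/2)$. Given rational $X\in\mathbb Q^{n\times p}$ and $\mathbf y\in\mathbb Q^n$ with $p\le n$, it is NP-hard under deterministic reductions to distinguish the following cases.*

- *Yes: some $\theta$ leaves at most $n^\varepsilon$ nonzero residuals, each equal to $n$.*
- *No: every real $\theta$ leaves at least $n^{1-\varepsilon}$ residuals of magnitude at least $1$.*

(Proof given in Appendix B.)

**Corollary 3.** *Assume P $\ne$ NP, and fix $\varepsilon\in(0,1)$ and $C\ge1$. For linear regression with rational data and $\Omega=0$, no deterministic polynomial-time algorithm guarantees any one of the following.*

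*(i) $F_{p^{1-\varepsilon}}(\hat\theta)\le C\inf F+1$. Here all $g_i$ equal a fixed $g$ with $g(1)>0$. As $t\to\infty$, either $\ell(r)=|r|$ and $g(t)=O(t^q)$ with $0\le q<1$, or $\ell(r)=r^2$ and $g(t)\le t^{o(1)}$.*

*(ii) $T_{\lfloor p^{1-\varepsilon}k\rfloor}(\hat\theta)\le C\inf T_k+1$. Here $\ell(r)$ is $|r|$ or $r^2$, and $k$ is part of the input.*

*(iii) $\sum_i\rho(r_i(\hat\theta))\le p^{1-q-\varepsilon}\inf_\theta\sum_i\rho(r_i(\theta))+1$. Here $0\le q<1-\varepsilon$, and $\rho\ge0$ is any fixed loss with $\rho(0)=0$, $\inf_{|r|\ge1}\rho(r)>0$, and $\rho(r)\le|r|^{q+o(1)}$ as $|r|\to\infty$.*

*These conclusions persist if the infima are restricted to a ball whose radius is part of the input.* (Proof given in Appendix B.5.)

## 6 Conclusion

Dividing the outlier penalty by $4p$ lets an ellipsoid method match the global optimum of a variational objective over a given ball, to any prescribed accuracy. Unless P = NP, no smaller power of $p$ suffices in general. The guarantee is informative when the sample is large compared with $p$ times the number of outliers, so it says little about kernel models with $p=n$. It remains open whether regularization allows $p$ to be replaced by an effective dimension in Theorems 1 and 2. We have not evaluated the algorithm experimentally.

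# Supplement

## A Analysis of the Algorithm

### A.1 The Quadratic Cut

*Proof of Lemma 1.* Let $m_i=\ell_i(c)$, and let $\gamma_i$ and $\gamma_0$ be subgradients of $\ell_i$ and $\Omega$ at $c$. Choose $R_i$ with

$$\|B^T\gamma_i\|\le R_i\le1.1\|B^T\gamma_i\|.$$

The slack allows $R_i$ to be rational. If $R_i>0$, put $v_i=B^T\gamma_i/R_i$, so that $3/4\le\|v_i\|^2\le1$. Otherwise put $v_i=0$. Set

$$M_i=m_i+R_i,\qquad w_i=g_i(M_i).$$

An index with $M_i=0$ contributes zero to $F_{4p}(c)$ and a nonnegative amount to $F$, so we omit it.

For $\theta=c+Bu\in E$, write $s_i=v_i^Tu\in[-1,1]$. Convexity and nonnegativity give $\ell_i(\theta)\ge(m_i+R_is_i)_+$, and the right side lies in $[0,M_i]$. By monotonicity and concavity of $g_i$,

$$g_i(\ell_i(\theta))\ge w_i\,\frac{(m_i+R_is_i)_+}{M_i}.\tag{5}$$

Let $I$ contain the indices with $M_i\le4pm_i$, and $J$ the others. For $i\in I$, the monotonicity of $g_i(t)/t$ gives $w_im_i/M_i\ge g_i(4pm_i)/(4p)$. Hence

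$$g_i(\ell_i(\theta))-\frac{g_i(4pm_i)}{4p}\ge\frac{w_iR_i}{M_i}s_i .$$

For $i\in J$, we have $R_i>0$ and $w_i\ge g_i(4pm_i)$. The fraction in (5) is at least $(s_i)_+$, which is at least $(s_i+s_i^2)/2$ on $[-1,1]$. Hence

$$g_i(\ell_i(\theta))-\frac{g_i(4pm_i)}{4p}\ge\frac{w_i}{2}(s_i+s_i^2)-\frac{w_i}{4p}.$$

Define

$$A_0=\sum_{i\in J}\frac{w_i}2v_iv_i^T,\qquad b_0=B^T\gamma_0+\sum_{i\in I}\frac{w_iR_i}{M_i}v_i+\sum_{i\in J}\frac{w_i}2v_i .$$

Then $\operatorname{tr}A_0\ge\frac38\sum_{J}w_i$. Summing the inequalities, together with the subgradient inequality for $\Omega$, yields

$$F(\theta)-F_{4p}(c)\ge u^TA_0u+b_0^Tu-\frac{2}{3p}\operatorname{tr}A_0.\tag{6}$$

There are three cases.

- If $A_0=0$ and $b_0=0$, no point of $E$ has $F(\theta)<F_{4p}(c)$. Take $A$ to be the identity divided by $p$, and $b=0$.
- If $A_0\ne0$ and $\|b_0\|\le4\operatorname{tr}A_0$, take $(A,b)=(A_0,b_0)/\operatorname{tr}A_0$.
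- If $\|b_0\|>4\operatorname{tr}A_0$, let $v$ be a positive multiple of $b_0$ with $3/4\le\|v\|^2\le1$. By (6) and $A_0\succeq0$, every point to be retained has $s=v^Tu\le1/(6p)$. Therefore $s^2+s\le2s_+\le1/(3p)$. Take $(A,b)=(vv^T,v)/\|v\|^2$. ■

*Proof of Lemma 2.* Put $t=1/(27p)$. The points in question lie in the ellipsoid

$$u^T(I+tA)u+tb^Tu\le1+\frac{2t}{3p}.\tag{7}$$

Completing the square adds at most $t^2\|b\|^2/4\le4t^2$ to the right side. Also $\det(I+tA)\ge1+t$. The squared volume ratio is therefore at most

$$\frac{(1+2t/(3p)+4t^2)^p}{1+t}\le\exp\Big(\frac{2t}3+4pt^2-t+\frac{t^2}2\Big)\le e^{-t/6}.\qquad■$$

### A.2 Proofs of Theorems 1 and 2

*Proof of Theorem 1.* Let $\theta^*$ minimize $F$ over $\|\theta\|\le R$, and let $\mathcal B$ be the ball of radius $r_0$ about $\theta^*$. The initial ellipsoid contains $\mathcal B$. Run more than $324p^2\ln(2R/r_0)$ iterations.

Suppose every visited center $c$ has $F_{4p}(c)>F(\theta^*)+\delta$. Then $F<F_{4p}(c)$ throughout $\mathcal B$, so every ellipsoid contains $\mathcal B$, by Lemmas 1 and 2. But the last ellipsoid has smaller volume than $\mathcal B$, a contradiction. ■

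*Proof of Theorem 2.* We choose the functions $g_i$ anew at each center $c$. Let $\tau$ be the $(4pk)$th largest of the values $\ell_i(c)$, and take $g_i(t)=\min(t,4p\tau)$. With this choice,

$$F_{4p}(c)=\Omega(c)+\sum_i\min(\ell_i(c),\tau)=T_{4pk}(c)+4pk\tau,$$

while $F(\theta)\le T_k(\theta)+4pk\tau$ for every $\theta$. Lemma 1 thus retains every point of $E$ with $T_k(\theta)<T_{4pk}(c)$. Return the center with the least value of $T_{4pk}$, and apply the same volume argument. ■

### A.3 Finite Precision

The ellipsoid (7) has its center in the unit ball and its semi-axes in $[1/2,2]$. Enlarge it by the factor $1+1/(1000p^2)$, and round its center and matrix to dyadic numbers with $O(\log(2p))$ bits. With a sufficiently large implied constant, the result contains (7) and has volume ratio at most $e^{-1/(1000p)}$. Composing with the previous affine map adds only $O(\log(2p))$ bits per iteration to the entries of $c$ and $B$. Thus exact polynomial-time rational oracles give polynomial bit complexity.

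Approximate oracles also suffice. Suppose they supply affine functions that lie below $\ell_i$ and $\Omega$ on the ball of radius $2R$, and are within $\zeta$ of them at $c$. Replace any such function that is negative at $c$ by zero. Use their values and slopes in Lemma 1, and take $w_i\ge0$ to be a lower estimate of $g_i(M_i)$ within $\zeta$. Since $g_i$ is subadditive, (6) then holds on that ball with an additional error

$$O\Big(n\zeta+\sum_i g_i(4p\zeta)\Big).$$

Selecting the best center incurs an error of the same order. Polynomially many bits make these errors smaller than $\delta$ whenever the $g_i$ are Hölder continuous at zero, with a fixed exponent and a constant of polynomial bit length. This covers all weights in $[0,1]$, Theorem 2, and every entry of Table 1.

### A.4 Proof of Corollary 2

Deleting the replaced indices shows that $T^\circ_{(4p+1)k}\le T_{4pk}$ and $T_k\le T^\circ_0$. This proves (4), and comparison with $\theta=0$ gives (i).

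For (ii), let $\mathcal R(\theta)=\mathbb E\ell_1(\theta)$, and fix a closed ball centered at $\theta^*$. The empirical risks are convex and converge almost surely on a countable dense set, so they converge uniformly on this ball. The supremum of $\ell_1$ over the ball is integrable, because it is at most the sum of its values at the vertices of an enclosing cube. Consequently, deleting any $o(n)$ terms changes the empirical risk by $o(1)$ almost surely, uniformly over the ball and over the deleted set.

Write $f_S=\frac1n\sum_{i\in S}\ell_i$ for the original losses, where $S$ omits $(4p+1)k$ indices. Since the minimizer is unique, there is $a>0$ such that eventually, for every such $S$, we have $f_S(\theta^*)\le\mathcal R(\theta^*)+a$ and $f_S\ge\mathcal R(\theta^*)+2a$ on the boundary sphere. By convexity, the latter bound also holds outside the ball. By (4), some $S$ has $f_S(\hat\theta)\le\mathcal R(\theta^*)+o(1)$. So $\hat\theta$ eventually lies in the ball, whose radius was arbitrary. ■

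## B Proofs of NP-hardness

The notation in B.1–B.4 is local to those sections. We reduce from the following NP-hard problem [14]: given a CNF formula with three distinct variables per clause, distinguish satisfiable formulas from those for which every assignment violates at least a tenth of the clauses.

We first construct linear equations that force one block of variables to be far from sparse in the second case. We then amplify this property.

### B.1 Tables and Hashing

A *table* on a finite set $U$ is a vector $\mu\in\mathbb R^U$, possibly with negative entries. Its *mass* is the sum of its entries, and $\|\mu\|$ denotes its $\ell_1$ norm. A *point table* has one entry equal to 1 and all others zero. A table is $K$-sparse if it has at most $K$ nonzero entries, and $\operatorname{tail}_K(\mu)$ is the distance from $\mu$ to the nearest $K$-sparse table.

A map $\pi$ acts on tables by $(\pi\mu)(y)=\sum_{x:\pi(x)=y}\mu(x)$. This does not increase the norm. A map defined on one factor of a product leaves the other factors unchanged.

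Fix $\omega\le\min(\varepsilon/6,1/10)$ with $1/\omega$ a positive integer. Let $C$ be a large even integer, to be chosen in terms of $\omega$. Let $m$ bound the numbers of variables and clauses, and assume $m$ is large in terms of $\omega$ and $C$. Logarithms are binary, and constants in $O(\cdot)$ are absolute. Put

$$d=\lceil\sqrt{\log m}\rceil,\qquad s=Cd.$$

Let $D$ be the least power of two that is at least $d2^d\big(3+(s+1)\binom{d+s}{d}\big)$. Choose a prime $Q\in[D^{4/\omega},2D^{4/\omega}]$, and put $\mathbb F=\mathbb F_Q$ and $\xi=D^{-2}$. Since $\binom{d+s}d\le(e(C+1))^d$,

$$d\le\log D=O(d\log C),\qquad m\le Q^d.\tag{8}$$

In particular, $Q^s$ is polynomial in $m$ for fixed $\omega$ and $C$.

Identify a vector of length at most $D$ over $\mathbb F$ with a polynomial $f$ of degree less than $D$, and define

$$h_a^t(f)=(f(a),f'(a),\dots,f^{(t)}(a)),\qquad a\in\mathbb F.$$

We use the following theorem of Kalev and Ta-Shma [16]. If $Q$ is prime and $15\le t+1\le D\le Q$, then every $S\subseteq\mathbb F^D$ satisfies

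$$\sum_{a\in\mathbb F}|h_a^t(S)|\ge\Big(Q-\frac{D(t+2)}2(Q|S|)^{1/(t+2)}\Big)|S|.\tag{9}$$

The next lemma contains variants of standard facts about sparse recovery with expanders [17]. Expectations over $a$ are uniform.

**Lemma 3.** *Let $14\le t\le D-2$ and $|S|\le Q^{(1-\omega)t}$. Let $\mu$ be a table on $S\times Z$, for any finite $Z$.*

*(a) There is a linear map $\mathcal L$, depending only on $S$ and $t$ and acting only on the first factor, such that $\mathcal L((h_a^t\mu)_a)=\mu$, and $\|\mathcal L((\beta_a)_a)\|\le2\,\mathbb E_a\|\beta_a\|$ for all families $(\beta_a)$. In particular, $\|\mu\|\le2\,\mathbb E_a\|h^t_a\mu\|$.*

*(b) For every integer $K\ge0$, $\operatorname{tail}_{3K}(\mu)\le3\,\mathbb E_a\operatorname{tail}_K(h_a^t\mu)$.*

*(c) If $\Phi(\mu)=\sum_x|\mu(x)|^\alpha$ with $0<\alpha\le1$, then $(1-2\xi)\Phi(\mu)\le\mathbb E_a\Phi(h_a^t\mu)$.*

*Proof.* Call the $Q$ pairs $(a,h_a^t(x))$ the *cells* of $x$. By (9), each subset $S'\subseteq S$ has at least $(1-\xi/2)Q|S'|$ cells. Hall's theorem therefore assigns to each $x\in S$ at least $(1-\xi)Q$ of its cells, with no cell assigned twice. Let $\mathrm{dec}_a$ send a cell to its owner, or to an arbitrary point of $S$ if it has none. Then

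$$\Pr_a[\mathrm{dec}_a(h_a^t(x))\ne x]\le\xi\qquad\text{for each }x\in S.\tag{10}$$

(a) By (10), the operator $P=\mathbb E_a\,\mathrm{dec}_ah_a^t$ is within $2\xi$ of the identity in the $\ell_1$ operator norm. Take $\mathcal L((\beta_a)_a)=P^{-1}\mathbb E_a\,\mathrm{dec}_a\beta_a$. The same estimate gives

$$\mathbb E_a\|h_a^t\mu\|\ge(1-2\xi)\|\mu\|.\tag{11}$$

(b) Extend cells and ownership to $S\times Z$ by carrying along the second coordinate. Mark, for each $a$, the $K$ cells with the largest entries of $h_a^t\mu$ in magnitude. Starting with $Y$ empty, repeatedly add to $Y$ a point with at least half its cells marked, and mark its remaining cells. At termination, counting owned cells and marked cells gives

$$(1-\xi)Q|Y|\le QK+Q|Y|/2.$$

So $|Y|\le3K$. Let $\mu'$ be the restriction of $\mu$ to the complement of $Y$. Marked cells contribute at most $\|\mu'\|/2$ to $\mathbb E_a\|h_a^t\mu'\|$. On unmarked cells, $h^t_a\mu'$ and $h^t_a\mu$ agree. Applying (11) to $\mu'$ gives

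$$\mathbb E_a\operatorname{tail}_K(h_a^t\mu)\ge(1/2-2\xi)\|\mu'\|\ge\|\mu'\|/3.$$

(c) The function $\Phi$ is subadditive and does not increase under maps. Hence $\Phi(\mu)\le\Phi(h_a^t\mu)+\Phi(\mu-\mathrm{dec}_ah_a^t\mu)$. By (10), the last term has mean at most $2\xi\Phi(\mu)$. ■

From now on, put

$$K=Q^{s/2},\qquad\Sigma=\mathbb F^{s+4}.$$

Write $h_a$ for $h_a^s$ followed by three zero coordinates, so that it takes values in $\Sigma$. Lemma 3 applies to $h_a$ on every set of size at most $Q^3K$. This covers all its uses in B.2 and B.3.

### B.2 Simulating Large Tables

A table on $\mathbb F^D$ is too large to write down. We show how to enforce its existence using only small tables. The first step combines two partially hashed descriptions.

**Lemma 4 (Gluing).** *Let $U,V$ be coordinate spaces over $\mathbb F$ of dimension at most $D$, and let $K'\le QK$. For $a,b\in\mathbb F$, let $\alpha_b$ on $U\times\Sigma\times Z$ and $\beta_a$ on $\Sigma\times V\times Z$ be $K'$-sparse. Let $h_a$ act on $U$ and $h_b$ on $V$. If $\|h_a\alpha_b-h_b\beta_a\|\le e$ for all $a,b$, then some $3K'$-sparse $\mu$ on $U\times V\times Z$ satisfies*

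$$\|h_b\mu-\alpha_b\|\le24e,\qquad\|h_a\mu-\beta_a\|\le24e\qquad\text{for all }a,b.$$

*Proof.* At most $QK'$ elements of $U$ occur in the supports of the $\alpha_b$. Let $\mathcal L$ be the map of Lemma 3(a) for this set, and put $\mu_0=\mathcal L((\beta_a)_a)$. Then

$$h_b\mu_0-\alpha_b=\mathcal L\big((h_b\beta_a-h_a\alpha_b)_a\big)$$

has norm at most $2e$. It follows that $\|h_b(h_a\mu_0-\beta_a)\|\le3e$ for all $a,b$.

At most $QK'$ elements of $V$ occur in $\mu_0$ and the $\beta_a$. Lemma 3(a), applied on $V$, gives $\|h_a\mu_0-\beta_a\|\le6e$. By Lemma 3(b), $\mu_0$ is within $18e$ of a $3K'$-sparse table $\mu$. ■

**Lemma 5.** *Let $U=\mathbb F^{2^j}$ with $2^j\le D$. Let $\Pi$ be a list of linear maps $U\to\Sigma$ with $|\Pi|+jQ\le Q^2$, and let $z_\pi$, $\pi\in\Pi$, be tables on $\Sigma\times\Sigma$. One can add homogeneous linear equations and at most $Q^{5(j+1)}$ new tables, on spaces of dimension at most $3(s+4)$, with the following properties.*

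*(a) If each $z_\pi$ is the point table at $(\pi x,\sigma)$, for a common $x$ and $\sigma$, then the equations can be satisfied with all new tables being point tables.*

*(b) If the equations hold and every new table has $\operatorname{tail}_K\le\delta$, then some $9^jK$-sparse $\mu$ on $U\times\Sigma$ satisfies $\|\pi\mu-z_\pi\|\le C_0^{j+1}\delta$ for all $\pi$. Here $C_0$ is an absolute constant.*

*Proof.* For $j=0$, add one table $\mu$ on $U\times\Sigma$ and require $z_\pi=\pi\mu$. Part (a) is immediate, and truncating $\mu$ proves (b).

For $j>0$, split $U=U_1\times U_2$ into halves. Let $\Pi_i$ consist of the restrictions to $U_i$ of the maps in $\Pi$, together with the $Q$ maps $h_a$ on $U_i$. Add a table $y_{\pi_1,\pi_2}$ on $\Sigma^3$ for each $(\pi_1,\pi_2)\in\Pi_1\times\Pi_2$. Impose the following constraints.

1. If $\pi\in\Pi$ has restrictions $\pi_1,\pi_2$, then $z_\pi$ is the image of $y_{\pi_1,\pi_2}$ under addition of the first two factors.
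2. For each $\pi_2$ and $b\in\mathbb F$, apply the construction for $U_1$ to the family $(h_by_{\pi_1,\pi_2})_{\pi_1\in\Pi_1}$. Here $h_b$ hashes the second and third factors jointly.
3. Impose the symmetric constraints for $U_2$, hashing the first and third factors jointly.

The number of new tables is at most $Q^4+2Q^3Q^{5j}\le Q^{5(j+1)}$. For (a), put $y_{\pi_1,\pi_2}$ at the point $(\pi_1x_1,\pi_2x_2,\sigma)$ and use induction.

For (b), write $\approx$ for distance $O(C_0^j\delta)$, with an implied constant independent of $C_0$ and $j$. Replace each $y$ by its $K$-sparse truncation. By induction, constraint 2 gives $9^{j-1}K$-sparse tables $\alpha_{\pi_2,b}$ on $U_1\times\Sigma$ with

$$\pi_1\alpha_{\pi_2,b}\approx h_by_{\pi_1,\pi_2}\qquad\text{for all }\pi_1.$$

Fix $\pi_2$, and glue $(\alpha_{\pi_2,b})_b$ to $(y_{h_a,\pi_2})_a$, taking $V=\Sigma^2$. This gives a $3\cdot9^{j-1}K$-sparse table $\mu_{\pi_2}$ on $U_1\times\Sigma^2$ with $h_b\mu_{\pi_2}\approx\alpha_{\pi_2,b}$. Thus $h_b(\pi_1\mu_{\pi_2}-y_{\pi_1,\pi_2})\approx0$ for every $b$, and Lemma 3(a) removes the hash. The symmetric argument gives tables $\nu_{\pi_1}$ on $\Sigma\times U_2\times\Sigma$. Together,

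$$\pi_1\mu_{\pi_2}\approx y_{\pi_1,\pi_2}\approx\pi_2\nu_{\pi_1}\qquad\text{for all }\pi_1,\pi_2.\tag{12}$$

Now glue $(\mu_{h_b})_b$ to $(\nu_{h_a})_a$, taking $Z=\Sigma$. We obtain a $9^jK$-sparse $\mu$ on $U_1\times U_2\times\Sigma$ with $h_a\mu\approx\nu_{h_a}$, where $h_a$ acts on $U_1$. By (12), $h_a(\pi_2\mu-\mu_{\pi_2})\approx0$ for every $a$. Hence $\pi_2\mu\approx\mu_{\pi_2}$ by Lemma 3(a), and so $\pi_1\pi_2\mu\approx y_{\pi_1,\pi_2}$. Constraint 1 now gives $\pi\mu\approx z_\pi$. Taking $C_0$ larger than the implied constant completes the induction. ■

**Lemma 6.** *Let $\Pi$ be any list of linear maps $\mathbb F^D\to\Sigma$ that includes all the $h_a$, and let $z_\pi$, $\pi\in\Pi$, be tables on $\Sigma$. One can add homogeneous linear equations and $|\Pi|Q^{O(\log D)}$ tables, on spaces of dimension at most $3(s+4)$, with the following properties.*

*(a) Point tables at $\pi x$, for a common $x$, extend to a solution consisting of point tables.*

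*(b) There is an absolute constant $C_1$ such that, in any solution whose new tables all have $\operatorname{tail}_K\le\delta_0:=D^{-C_1}$, some $QK$-sparse $\mu$ on $\mathbb F^D$ satisfies $\|\pi\mu-z_\pi\|\le\xi^2$ for all $\pi$.*

*Proof.* For each $\pi$, apply Lemma 5 to the list consisting of $\pi$ and the $h_a$, with the second factor fixed at zero. Part (a) follows.

For (b), sum out the second factor in each resulting table. These tables are $QK$-sparse, since $9^{\log D}\le Q$. Their images under $h_a$ are all within $e=C_0^{1+\log D}\delta_0$ of $z_{h_a}$. By Lemma 3(a), any two of them are within $4e$ of each other. Any one of them therefore serves for all $\pi$ with error $5e$, which is at most $\xi^2$ for large $C_1$. ■

We call $\mu$ a *virtual table*, and the $z_\pi$ its *images*.

### B.3 Encoding the Formula

Identify the variables with distinct points of $\{0,\dots,2^d-1\}^d\subset\mathbb F^d$. An assignment extends to a polynomial $f$ of total degree less than $d2^d$. For $u\in\mathbb F^d$, let $J_u(v)$ be the part of $f(u+v)$ of total degree at most $s$ in $v$. We store its coefficients in $\mathbb F^D$, padded with zeros. This is the multiplicity encoding of [18].

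For each $u$ and each clause $c$, choose a polynomial curve $\gamma_{u,c}:\mathbb F\to\mathbb F^d$ with the following properties, at distinct parameter values.

- It passes through the three points of $c$.
- For each $v\in\mathbb Z_{\ge0}^d$ with $\sum_iv_i\le s$, there is a parameter $a_v$ with $\gamma_{u,c}(a_v+z)\equiv u+zv\pmod{z^{s+1}}$.

Hermite interpolation gives such a curve of degree less than $3+(s+1)\binom{d+s}d$. So $W_{u,c}=f\circ\gamma_{u,c}$ has degree less than $D$. There are two families of explicit linear maps that do not depend on $f$.

First, $W_{u,c}$ determines the three values $x_c$ of the clause variables, and it determines $J_u$. Indeed, the first $s+1$ Taylor coefficients of $W_{u,c}$ at $a_v$ sum to $J_u(v)$. These points $v$ form an interpolating set for total degree $s$, since $Q>s$.

Second, $J_{\gamma_{u,c}(a)}$ determines $h_a(W_{u,c})$, by the chain rule.

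Introduce a scalar *root* variable $z_0$ and the following tables on $\Sigma$, for all $u$, $c$ and $a\in\mathbb F$.

| Table | Intended point |
|---|---|
| $G_{u,a}$ | $h_a(J_u)$ |
| $G_{u,a,c}$ | $(h_a^s(J_u),x_c)$ |
| $H_{u,c,a}$ | $h_a(W_{u,c})$ |

Impose these homogeneous linear constraints.

1. Each $G_{u,a}$ has mass $z_0$, and is the image of every $G_{u,a,c}$ under zeroing the last three coordinates.
2. $G_{u,a,c}$ vanishes unless its last three coordinates are Boolean and satisfy $c$.
3. If $c$ and $c'$ share a variable, then $G_{u,a,c}$ and $G_{u,a,c'}$ have the same joint marginal on the first $s+1$ coordinates and that variable.
4. For each $(u,c)$, apply Lemma 6 with the first family of maps, to obtain a virtual table $\mu_{u,c}$ for $W_{u,c}$. Its images are all the $H_{u,c,a}$ and $G_{u,a,c}$.
5. For each $u$, apply Lemma 6 with the second family of maps, to obtain a virtual table $\mu_u$ for $J_u$. Its images are all the $G_{u,a}$, and all the $H_{u',c,a}$ with $\gamma_{u',c}(a)=u$.

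By (8), there are $Q^{O(\log D)}$ tables in total, each on a space of dimension at most $4s$.

**Lemma 7.** *Let $z_0=1$. If the formula is satisfiable, the system has a solution consisting of point tables. If every assignment violates a tenth of the clauses, every solution contains a table with $\operatorname{tail}_K>\delta_0$.*

*Proof.* The first claim follows from the intended points and Lemma 6(a).

For the second, suppose all tails are at most $\delta_0$, so that the virtual tables exist. Put $L=\log|\Sigma|$ and

$$\Phi(\mu)=\sum_x|\mu(x)|^{1-1/L}.$$

By Hölder's inequality, a table on $\Sigma$ of norm at most $\xi^2$ has $\Phi\le2\xi$. Write $x\lesssim y$ for $x\le(1+O(\xi))y+O(\xi)$.

Choose $u$ to maximize $\Phi(\mu_u)$, and then $a$ to maximize $\Phi(G_{u,a})$. For every clause $c$,

$$\Phi(G_{u,a,c})\lesssim\Phi(\mu_{u,c})\lesssim\mathbb E_b\Phi(H_{u,c,b})\lesssim\mathbb E_b\Phi(\mu_{\gamma_{u,c}(b)})\le\Phi(\mu_u)\lesssim\Phi(G_{u,a}).\tag{13}$$

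The first and third steps hold because maps do not increase $\Phi$. The second and fifth use Lemma 3(c).

Regard $G=G_{u,a}$ as a table on $\mathbb F^{s+1}$. Where $G(\sigma)\ne0$, define

$$\nu_{c,\sigma}=G_{u,a,c}(\sigma,\cdot)/G(\sigma).$$

This is a table of mass 1 on the assignments satisfying $c$. Every table of mass 1, including $G$, has $\Phi\ge1$. Draw $\sigma$ with probability proportional to $|G(\sigma)|^{1-1/L}$. By (13),

$$\mathbb E_\sigma[\Phi(\nu_{c,\sigma})-1]=O(\xi)\qquad\text{for every }c.$$

By averaging and Markov's inequality, we can fix $\sigma$ so that $\Phi(\nu_{c,\sigma})<1+1/(2L)$ for all but an $O(\xi L)=o(1)$ fraction of the clauses.

Consider such a clause, and write $\nu=\nu_{c,\sigma}$. Since $\|\nu\|^{1-1/L}\le\Phi(\nu)$, we have $\|\nu\|<1.1$. The negative entries therefore total less than $0.05$ in magnitude. Some entry exceeds $0.6$ in magnitude, since otherwise

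$$\Phi(\nu)\ge0.6^{-1/L}\|\nu\|>1+1/(2L).$$

That entry must be positive, so each of its three bits has marginal mass greater than $1/2$.

By constraint 3, the marginal of a variable does not depend on the clause. Give each variable its value of larger mass. This assignment satisfies a $1-o(1)$ fraction of the clauses, a contradiction. ■

### B.4 Amplification

For each table $z$ of the system, each integer $t\in[s/2,5s]$ and each $a\in\mathbb F$, add an *output table* constrained to equal $h_a^tz$. Call the enlarged system the *gadget*. The *size* of a table is its number of entries.

**Lemma 8.** *Suppose every assignment violates a tenth of the clauses. Then every solution of the gadget has an output table, of some size $S$, with at least $S^{1-2\omega}$ entries of magnitude at least $|z_0|S^{-1-\omega}$.*

*Proof.* The claim is trivial for $z_0=0$. Otherwise, by homogeneity, assume $z_0=1$. Take the table $z$ from Lemma 7 and put $\tau_j=\operatorname{tail}_{Q^j}(z)$. Then $\tau_{s/2}>\delta_0$ and $\tau_{4s}=0$.

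Let $j\ge s/2$ be least with $\tau_{j+1}\le\tau_j/10$. Then $j<4s$, and

$$\tau_j\ge10^{-4s}\delta_0=Q^{-o(s)}.$$

Truncate $z$ to its $Q^{j+1}$ largest entries, obtaining $z'$. We have $\|z-z'\|\le0.1\tau_j$ and $\operatorname{tail}_{Q^j}(z')\ge0.9\tau_j$.

Set $t=\lceil(j+1)/(1-\omega)\rceil$, which lies in $[s/2,5s]$, and $K'=\lfloor Q^j/3\rfloor$. By Lemma 3(b), some $a$ has $\operatorname{tail}_{K'}(h_a^tz')\ge0.3\tau_j$. Hence $\operatorname{tail}_{K'}(h_a^tz)\ge0.2\tau_j$.

This output table has size $S=Q^{t+1}$. Each of its $K'$ largest entries thus has magnitude at least $0.2\tau_j/S\ge S^{-1-\omega}$. Finally,

$$K'\ge Q^{j-1}\ge Q^{(1-\omega)(t+1)-4}\ge S^{1-2\omega}.\qquad■$$

*Proof of Theorem 3.* The gadget has $k_0=Q^{O(d\log C)}$ tables. Choose $C$ so that $k_0\le Q^{\omega s/2}$. The gadget then has at most $Q^{6s}$ variables. Each output table has size $S\in[Q^{s/2},Q^{6s}]$, so $k_0\le S^\omega$.

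We compose gadgets recursively, adapting the product construction of [19]. Put $B=Q^{6s/\omega}$. Start with one variable, fixed to 1 and given label 1. To each variable with label $b<B$, attach a fresh gadget having that variable as its root. In this gadget, give label $bS$ to each entry of an output table of size $S$. Variables with label at least $B$ are *leaves*. All labels are at most $B'=B^{1+\omega}$, and there are at most $12/\omega$ levels of gadgets.

**Size:** A variable with label $b$ has at most $(B'/b)^{1+\omega}$ leaves at or below it. This is clear for leaves. The induction step is the following sum over output tables:

$$\sum S\,\Big(\frac{B'}{bS}\Big)^{1+\omega}=\Big(\frac{B'}b\Big)^{1+\omega}\sum S^{-\omega}\le\Big(\frac{B'}b\Big)^{1+\omega}.$$

There are fewer gadgets than leaves, and each has at most $B^\omega$ variables. The total number of variables is therefore at most $n:=B^{1+4\omega}$. This is an integer and is polynomial in $m$. Add variables fixed to zero until there are exactly $n$. All the equations can be written in polynomial time.

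**Satisfiable case:** Use point tables in each gadget whose root is 1, and zeros in the others. This gives a 0/1 solution with at most $2k_0^{12/\omega}\le2B^\omega\le n^\varepsilon$ ones.

**Unsatisfiable case:** Fix any solution, and call a variable with label $b$ *large* if its magnitude is at least $b^{-1-\omega}$. The top variable is large. By Lemma 8, each large non-leaf has an output table of some size $S$ with at least $S^{1-2\omega}$ large entries. By induction, a large variable with label $b$ has at least $(B/b)^{1-2\omega}$ large leaves at or below it. So at least

$$B^{1-2\omega}\ge n^{1-6\omega}\ge n^{1-\varepsilon}$$

variables have magnitude at least $(B')^{-1-\omega}\ge1/n$.

**Conversion to regression:** Multiply the solution set by $n$, and use Gaussian elimination to write it as $\{\mathbf y-X\theta\}$ with at most $n$ columns. If the system is inconsistent, the formula is unsatisfiable, and we output $X=0$ and $\mathbf y=\mathbf 1$. ■

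### B.5 Proof of Corollary 3

Apply Theorem 3 with a sufficiently small $\varepsilon'>0$. Its instances can be taken arbitrarily large. Let $M$ count the residuals of $\hat\theta$ that have magnitude at least 1 on the given data. On no-instances, $M\ge n^{1-\varepsilon'}$. We bound $M$ on yes-instances.

(i) Put $\kappa=\lceil n^{1-\varepsilon}\rceil$, so that $F_\kappa\le F_{p^{1-\varepsilon}}$.

If $\ell(r)=|r|$, run the algorithm on the data divided by $\kappa$. Then $F_\kappa(\hat\theta)\ge Mg(1)/\kappa$, while $\inf F\le n^{\varepsilon'}g(n^\varepsilon)$. Hence $M=O(n^{1-(1-q)\varepsilon+\varepsilon'})$.

If $\ell(r)=r^2$, use the data unchanged. Again $F_\kappa(\hat\theta)\ge Mg(1)/\kappa$, while $\inf F\le n^{\varepsilon'}g(n^2)$. Hence $M\le n^{1-\varepsilon+\varepsilon'+o(1)}$.

(ii) Take $k=\lfloor n^{\varepsilon'}\rfloor$. Then $\inf T_k=0$, so $M\le n^{1-\varepsilon+\varepsilon'}+1$.

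(iii) The optimum is at most $n^{\varepsilon'}\rho(n)\le n^{\varepsilon'+q+o(1)}$, so $M\le n^{1-\varepsilon+\varepsilon'+o(1)}$.

In each case, $M<n^{1-\varepsilon'}$ for small $\varepsilon'$ and large $n$. Counting residuals would therefore decide an NP-hard problem.

Finally, a yes-witness solves a rational linear system of polynomial bit length, so it can be chosen with norm at most $2^{\mathrm{poly}(n)}$. Restricting the infima to a ball of that radius changes none of these arguments. ■
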